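# Learning the Support of Kernel Deformed Exponential Families in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel deformed exponential families (Moreno et al., 2021) can place all of their mass on a few disjoint regions. In high dimension these regions may have exponentially small base measure $\mu$, so that numerical integration never finds them. We show that they can nevertheless be learned from samples, with error at most $\epsilon\mu$, in time polynomial in the dimension, the number of inducing points, $1/\epsilon$ and $\log(1/\mu)$. This holds for every twice differentiable kernel with polynomially bounded derivatives and weights, and for all thresholds outside a small exceptional set. It includes hard truncation, so polynomial threshold functions of every fixed degree can be learned in relative error from positive Gaussian examples alone. Earlier guarantees either cost at least $1/\mu$ or stopped at degree two. The method builds a kernel that is negative on nearby points lying on opposite sides of the boundary, and multiplies its values along a path. We also prove that returning a single function of the model is NP-hard, and that black-box algorithms need both of our structural assumptions.

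## 1 Introduction

A continuous attention mechanism averages a value function against a density on locations (Martins et al., 2020; 2022). Moreno et al. (2021) introduced kernel deformed exponential families for this purpose. These densities are powers of the positive part of a kernel expansion $f$. What distinguishes them from exponential families is their support $S=\{f>0\}$, which can have many components and which declares every other location irrelevant. Moreno et al. handle these densities by numerical integration, and identify its growth with dimension as the limitation of their approach.

We ask whether the support can be learned from sampled locations without integration. Let $Q$ be the base measure and $\mu=Q(S)$. In dimension $d$, a region that restricts every coordinate even mildly has $\mu=e^{-\Omega(d)}$. An additive error bound is then met by the empty set, so the meaningful goal is
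$$Q(\hat S\,\triangle\, S)\le\epsilon\,Q(S).\tag{1}$$
The obstacle is false positives. A candidate can contain a spurious region far larger than $S$ which neither the data nor any feasible number of draws from $Q$ will visit. Deciding whether such a region exists is NP-hard.

We make three contributions. 1) We achieve (1) in time polynomial in $\log(1/\mu)$, for any smooth feature map with polynomially many features, under a margin condition. We show that every function satisfies this condition at most thresholds. 2) We deduce polynomial-time support recovery for the inducing point model of Moreno et al. and for polynomial threshold functions of any fixed degree. 3) We show that the output must leave the model unless NP = RP, and that the dependence on the margin and on the number of features cannot be removed for black-box algorithms.

We first review related work and state the model. We then construct a kernel that detects boundary crossings, and show how to carry a sign along a path with it. Next come the main theorem, its consequences and the lower bounds. We end with limitations. Proofs are in the appendices.

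## 2 Related Work

**Kernel Exponential and Deformed Exponential Families.** Kernel exponential families (Canu & Smola, 2006) can be fitted without normalization by score matching (Hyvärinen, 2005; Sriperumbudur et al., 2017). Pabbaraju et al. (2023) show that score matching is statistically efficient for polynomial energies even though normalization is NP-hard. In these models the support is known. For deformed families, Moreno et al. (2021) prove normalization and approximation results, and Sklaviadis et al. (2026) give a Stein identity for bounded-support $q$-Gaussians.

**Support Estimation.** The one-class support vector machine (Schölkopf et al., 2001) comes with a bound on the mass it misses, but not on the excess volume it includes. Minimum volume sets (Scott & Nowak, 2006) control both, but require optimizing volumes. Spectral and Christoffel function estimators (De Vito et al., 2014; Lasserre & Pauwels, 2019) threshold the diagonal of a data-dependent kernel. We use the signs of off-diagonal values of a different kernel.

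**Learning from Positive Examples.** De et al. (2015) introduced learning from satisfying assignments. The closest result to ours is by Canonne et al. (2020). For a Gaussian base they efficiently learn a sampler for degree two polynomial threshold functions, and show that learning a sampler is cryptographically hard at degree four. Their algorithm needs no margin, but relies on approximate counting and sampling for the class. We learn a membership test, which lets us treat every degree and non-polynomial features.

In truncated statistics the Gaussian is also unknown, and running times are at least polynomial in $1/\mu$ (Kontonis et al., 2019; Lee et al., 2024). Vári-Kakas & Wiedmer (2026) recover the Gaussian in time $(d/\mu)^{O(D)}/\epsilon^2$ when the boundary has degree $D$, and note that their method does not appear to give the set. To our knowledge, no algorithm achieving (1) in time polynomial in $d$ and $\log(1/\mu)$ was known for general degree three threshold functions, or for Gaussian kernel expansions, even with a margin.

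**Techniques We Borrow.** Integration by parts gives linear equations for functions that vanish on a boundary. This was used by Lasserre & Putinar (2015) and by Vári-Kakas & Wiedmer (2026). Rotating one Gaussian vector into another is the argument of Maurey and Pisier (Pisier, 1986), and Kane (2011) counted sign changes along such rotations. Deciding membership by the parity of crossings is classical in geometry processing; see Mullen et al. (2010). The new step is to read crossings from the sign of a learned kernel, with a failure probability proportional to $\mu$.

## 3 Sparse Attention Densities and Their Supports

Let $Q=\mathcal N(0,I_d)$. Let $\Phi:\mathbb R^d\to\mathcal H$ be a $C^2$ map into a separable real Hilbert space, with kernel $k(x,y)=\langle\Phi(x),\Phi(y)\rangle$. We scale it so that, in operator norm,
$$\|\Phi(x)\|,\ \|D\Phi(x)\|,\ \|D^2\Phi(x)\|\le1\quad\text{for all }x.\tag{2}$$
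Write $f_\beta=\langle\beta,\Phi\rangle$. The unknown function is $f=f_\theta$ with $\|\theta\|\le1$. We observe independent samples from the law $P$ whose density with respect to $Q$ is
$$p=\frac{f^\gamma\,\mathbf 1_S}{Z},\qquad S=\{f>0\},\qquad \mu=Q(S)>0,\qquad\gamma=\frac1{\alpha-1}.\tag{3}$$
Here $1<\alpha\le\infty$ is fixed and known. The deformed exponential $\exp_{2-\alpha}(\tilde f)=[1+(\alpha-1)\tilde f]_+^{1/(\alpha-1)}$ has this form once a constant feature is included. The value $\alpha=2$ is sparsemax. The value $\alpha=\infty$, meaning $\gamma=0$, makes $P$ the conditional law of $Q$ on $S$.

The *width* $M(\eta)$ is the least dimension of a subspace of $\mathcal H$ that is within distance $\eta$ of every $\Phi(x)$. With $I$ inducing points and a constant feature, $M(\eta)\le I+1$.

Other base measures reduce to this one if they are images of $Q$ under a known invertible map $G$ with bounded first and second derivatives. We pull the samples back and use $\Phi\circ G$. This covers general Gaussians and the uniform measure on a cube.

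### 3.1 The Margin Condition

We say that $f$ has *margin constant* $\Gamma\ge1$ if
$$Q(|f|\le t)\le\Gamma t\,Q(f>0)\qquad\text{for }0<t\le1/\Gamma.\tag{4}$$
This is a relative version of the usual condition in level set estimation (Polonik, 1995). It does not require $S$ to be convex or connected. It holds for every function at most thresholds, with only a logarithmic dependence on the mass.

**Proposition 1.** *Let $f$ be any real measurable function, $\Lambda\ge1$ and $0<\delta<1$. There is a set of thresholds of Lebesgue measure at most $\delta$ such that, for every other $\tau$ with $Q(f>\tau)\ge e^{-\Lambda}$, the function $f-\tau$ has margin constant $24\Lambda/\delta$.*

*Proof.* See Appendix A. ∎

## 4 Learning the Support

It is natural to look for one function that vanishes on the boundary and is positive on the data. This is not enough.

**Example 1.** Let $S=\{x_1>d\}$ and $g(x)=(x_1-d)(d/2-x_2)$. Then $g$ vanishes on the boundary of $S$. With high probability it classifies polynomially many draws from $Q$, and from $Q$ conditioned on $S$, without error. Yet $Q(g>0)/Q(S)=e^{(3/8+o(1))d^2}$.

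We instead use all functions that vanish on the boundary together. Each has its own spurious zeros, but the true $f$ is among them, so they cannot all vanish at a point where $f$ does not.

For the rest of this section fix integers
$$N\ge\max\{N_0,\ d,\ (2\Gamma)^{1+\gamma},\ \log(1/\mu),\ 1/\epsilon\},\qquad M\ge \max\{1,M(N^{-27})\},\tag{5}$$
where $N_0$ is a sufficiently large constant. Both $N_0$ and the constants $C$ below depend only on $\alpha$. Set
$$\lambda=N^{-70-36\gamma}/M,\qquad n=\lceil N^4/\lambda^2\rceil,\qquad J=N^{14}.\tag{6}$$

### 4.1 A Kernel That Vanishes on the Boundary

For a vector field $v$, let $\operatorname{div}_Qv=\operatorname{div}v-x\cdot v$. Define
$$\mathcal S(g,v)=\mathbb E_P\big[g\operatorname{div}_Qv+(1+\gamma)\,v\cdot\nabla g\big].$$
This is linear in $g$, and it can be estimated without knowing $S$ or $Z$. Let $L_t=\{t<f<2t\}$ denote a thin layer inside the boundary.

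**Lemma 1.** *For every bounded $C^1$ vector field $v$ with bounded derivative, $\mathcal S(f,v)=0$. If $g=f_\beta$ and $W=f\nabla g-g\nabla f$, then*
$$\mathcal S(g,W)=\begin{cases}\dfrac\gamma Z\displaystyle\int_S f^{\gamma-1}|W|^2\,dQ,&\gamma>0,\\[2ex]\displaystyle\lim_{t\downarrow0}\frac1{\mu t}\int_{L_t}g^2|\nabla f|^2\,dQ,&\gamma=0.\end{cases}$$

*Proof.* See Appendix B.1. ∎

To collect these equations in one operator, define elements of $\mathcal H\otimes\mathcal H$ by
$$U_0=\sum_{a=1}^d\partial_a\Phi\otimes\partial_a\Phi+\Phi\otimes(\Delta\Phi-x\cdot\nabla\Phi),\qquad U_a=(1+\gamma)\,\Phi\otimes\partial_a\Phi .$$
Let
$$T_x\beta=f_\beta(x)U_0(x)+\sum_{a=1}^d\partial_af_\beta(x)U_a(x),\qquad T=\mathbb E_PT_X,\qquad\hat T=\frac1n\sum_{l=1}^nT_{X_l}.$$
By construction,
$$\langle T\beta,\xi\otimes\xi'\rangle=\mathcal S(f_\beta,\ f_\xi\nabla f_{\xi'}).\tag{7}$$
We shrink the directions that violate the empirical equations:
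$$A=(\mathrm{Id}+\lambda^{-2}\hat T^*\hat T)^{-1/2},\qquad\psi=A\Phi,\qquad\hat k(x,y)=\langle\psi(x),\psi(y)\rangle.\tag{8}$$
Since $\|A\|\le1$, the map $\psi$ also satisfies (2). The next lemma says that $\psi$ cannot be small where $|f|$ is large, and that it is very small on most of the boundary.

**Lemma 2.** *With probability at least $1-CN^{-2}$ over $X_1,\dots,X_n$, the following hold.*

*(a) There is $w$ with $\|w\|\le2$ and $f=\langle w,\psi\rangle$ on all of $\mathbb R^d$.*

*(b) There are an orthogonal projection $\Pi$ and a number $0<t\le N^{-36}$ such that $\|\psi-\Pi\psi\|\le N^{-27}$ everywhere and*
$$\int_{L_t}\|\Pi\psi\|^2|\nabla f|^2\,dQ\le N^{-69}\,t\mu .$$

*Proof.* See Appendix B.2. ∎

### 4.2 Carrying a Sign Along a Path

Suppose a path crosses the boundary transversally. Then $\psi$ passes very close to the origin with nonzero velocity, so its direction reverses. Away from the boundary $\psi$ stays away from the origin, so its direction changes slowly. Thus $\hat k$ should be negative on exactly those short steps that cross the boundary.

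For $y,y'\in\mathbb R^d$ put
$$y_u=y\cos u+y'\sin u,\qquad u_j=\frac{\pi j}{2J},\qquad H(y,y')=\prod_{j=0}^{J-1}\hat k(y_{u_j},y_{u_{j+1}}).\tag{9}$$

**Lemma 3.** *If the conclusions of Lemma 2 hold, then for independent $Y,Y'\sim Q$,*
$$\Pr\big[H(Y,Y')f(Y)f(Y')\le0\big]\le CN^{-4}\mu .$$

*Proof.* See Appendix B.3. ∎

The factor $\mu$ arises because every point of the path has law $Q$. A path of moderate speed can make a mistake only where $f$ is nearly zero, and both (4) and Lemma 2(b) bound the trouble there relative to $\mu$. This controls false positives without searching for them.

### 4.3 The Algorithm and Its Guarantee

> **Algorithm 1** Support Recovery for Kernel Deformed Exponential Families
>
> **Choose** $N$ and $M$ as in (5), and $\lambda,n,J$ as in (6).
>
> **Input** Independent samples $X_0,X_1,\dots,X_n\sim P$.
>
> **Training** Form $\hat k$ from $X_1,\dots,X_n$ by (8). Draw one reference point $Y'\sim Q$.
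>
> **Output** The set $\hat S=\{y: H(y,Y')\,H(X_0,Y')>0\}$.

We count arithmetic operations, and evaluations of $k$ and its derivatives, at unit cost.

**Theorem 1.** *Fix $1<\alpha\le\infty$ and assume (2)–(5). With probability at least $1-\epsilon$, Algorithm 1 returns a set satisfying*
$$Q(\hat S\,\triangle\,S)\le\epsilon\,Q(S)\qquad\text{and}\qquad P(\hat S)\ge1-\epsilon.$$
*It uses at most $M^2N^{C}$ samples. Training, and each membership test for $\hat S$, take at most $(MN)^C$ operations.*

*Proof.* See Appendix B.4. ∎

With Proposition 1 we obtain the result for the inducing point model, where $\phi_i$ is the kernel centered at the $i$th inducing point.

**Corollary 1.** *Let $\phi_1,\dots,\phi_I$ be known $C^2$ functions whose values and first two derivatives have norm at most $B\ge1$. Let $f=\sum_ic_i\phi_i$ with $|c|\le B$, and let $\Lambda\ge1$ and $0<\delta<1$. Outside a set of measure at most $\delta$, every $\tau\in[-B,B]$ with $Q(f>\tau)\ge e^{-\Lambda}$ has the following property. From samples of $p\propto(f-\tau)^\gamma\mathbf 1_{\{f>\tau\}}$, the guarantee of Theorem 1 is achieved in time polynomial in $d,I,B,\Lambda,1/\delta$ and $1/\epsilon$.*

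**Corollary 2.** *Fix $D\ge1$. Let $f$ be a polynomial of degree at most $D$ whose coefficient vector has norm at most one, and let $\Lambda\ge1$ and $0<\delta,\epsilon<1$. Outside a set of measure at most $\delta$, every $\tau\in[-1,1]$ for which $S=\{f>\tau\}$ has $Q(S)\ge e^{-\Lambda}$ has the following property. From samples of $Q(\cdot\mid S)$, we obtain (1) with probability at least $1-\epsilon$ in time $(d\Lambda/\delta\epsilon)^{O(D)}$. In particular $Q(\cdot\mid\hat S)$ is within total variation distance $\epsilon$ of $Q(\cdot\mid S)$.*

*Proof.* See Appendix B.5 for both corollaries. ∎

Theorem 1 also applies when no inducing points are given. Consider the uniform measure on $[0,1]^d$ and the kernel $\exp(-|x-y|^2/2d)$. Truncating its Taylor features at degree $\ell$ leaves a squared error of at most $\sum_{j>\ell}1/j!$. Hence $M(\eta)\le(d+1)^{O(\log(1/\eta))}$, and under (4) the support of any function in the unit ball of this space is learned in time $N^{O(\log N)}$.

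## 5 Lower Bounds

The output of Algorithm 1 is the sign of a long product. It cannot be replaced by the sign of one function in the model.

**Proposition 2.** *Unless NP = RP, no randomized algorithm running in time polynomial in $d$, $\Gamma$, $\log(1/\mu)$ and the description length of $\Phi$ achieves the guarantee of Theorem 1 with an output of the form $\{f_\beta>0\}$. This holds already for $\alpha=\infty$, $\epsilon=1/10$ and two efficiently computable features.*

*Proof.* See Appendix C.1. ∎

Call an algorithm *black-box* if it and its membership test access $\Phi$ only by evaluating $\Phi$ and its derivatives at points. Algorithm 1 is black-box. Define the cost as the number of samples, plus the number of evaluations used in training and in one membership test.

**Proposition 3.** *Let $\alpha=\infty$ and $\epsilon=1/10$. Let $L=2^m$ be large and $d=5m$. Every black-box algorithm with the guarantee of Theorem 1 has cost $\Omega(L)$ on each of the following classes, in both of which $\log(1/\mu)=O(d\log d)$:*

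*(i) $\dim\mathcal H\le L+2$ and $\Gamma=O(d)$;*

*(ii) $\dim\mathcal H=4$ and $\Gamma=O(L^4)$.*

*Proof.* See Appendix C.2. ∎

So a polynomial dependence on each of $M$ and $\Gamma$ is necessary for such algorithms. If either is left unrestricted, the cost is exponential in $d$.

## 6 Discussion

The regions selected by a kernel deformed exponential family can be recovered in high dimension without computing any integral against the base measure. The samples reveal the boundary through integration by parts, and random Gaussian paths convert this local information into a global membership test. The argument uses two derivatives and no algebraic structure, so it treats Gaussian kernels, polynomials and fixed smooth neural features alike.

### 6.1 Limitations and Future Work

The exponents in (6) are far too large for practice, and we have not tried to optimize them. The base measure and $\alpha$ must be known, and the model must be well specified. For finite $\alpha$ we recover the support but do not estimate how mass is divided among its components. We also do not provide a sampler or a normalizing constant. Two natural questions remain: whether the full Gaussian kernel space admits a polynomial-time algorithm, and how much contamination of the samples can be tolerated.

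## A Proof of Proposition 1

Let $m(\tau)=Q(f>\tau)$ and $\tau_1=\sup\{\tau:m(\tau)\ge e^{-\Lambda}\}$. Let $\nu$ be the Stieltjes measure of $-\log m$, restricted to $(-\infty,\tau_1)$. Its total mass is at most $\Lambda$.

The Hardy–Littlewood maximal inequality states that, for $a>0$, the set of $\tau$ with $\sup_{t>0}\nu([\tau-t,\tau+t])/2t>a$ has measure at most $3\Lambda/a$. Remove this set for $a=6\Lambda/\delta$, and also remove $[\tau_1-\delta/2,\tau_1]$. In total we remove measure at most $\delta$.

Put $\Gamma=24\Lambda/\delta$. For a remaining $\tau\le\tau_1$ and $t\le1/\Gamma$, we have $\tau+t<\tau_1$, and so
$$\log\frac{Q(f\ge\tau-t)}{m(\tau+t)}=\nu([\tau-t,\tau+t])\le\frac{\Gamma t}2\le\frac12.$$
Hence $Q(|f-\tau|\le t)\le(e^{\Gamma t/2}-1)\,m(\tau+t)\le\Gamma t\,m(\tau)$. ∎

## B Proofs Related to Theorem 1

### B.1 Proof of Lemma 1

Gaussian integration by parts gives $\int\operatorname{div}_QV\,dQ=0$ for every bounded Lipschitz field $V$. Take $V=f_+^{1+\gamma}v$. Almost everywhere,
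$$\operatorname{div}_QV=f^\gamma\mathbf 1_S\,\big[f\operatorname{div}_Qv+(1+\gamma)\,v\cdot\nabla f\big],$$
so $\mathcal S(f,v)=0$.

For the second claim, write
$$\mathcal S(g,W)=\mathbb E_P[\operatorname{div}_Q(gW)+\gamma W\cdot\nabla g].$$
Suppose $\gamma>0$. The function $f^{\gamma-1}$ is integrable on $S$; when $\gamma<1$ this follows from (4). Take $V=(f_++t)^\gamma gW$ and let $t\downarrow0$. Dominated convergence gives
$$\int_Sf^\gamma\operatorname{div}_Q(gW)\,dQ=-\gamma\int_Sf^{\gamma-1}g\,W\cdot\nabla f\,dQ .$$
Therefore $Z\,\mathcal S(g,W)=\gamma\int_Sf^{\gamma-1}W\cdot(f\nabla g-g\nabla f)\,dQ$, as claimed.

Suppose $\gamma=0$, so that $Z=\mu$. Let $\chi_t$ be $0$ below $t$, $1$ above $2t$, and linear in between. Taking $V=\chi_t(f)gW$ gives
$$\int\chi_t(f)\operatorname{div}_Q(gW)\,dQ=\frac1t\int_{L_t}g^2|\nabla f|^2\,dQ-\frac1t\int_{L_t}fg\,\nabla g\cdot\nabla f\,dQ .$$
As $t\downarrow0$ the left side tends to $\mu\,\mathcal S(g,W)$. The last term has absolute value at most $2\|\beta\|^2Q(L_t)$, which tends to zero. ∎

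### B.2 Proof of Lemma 2

We first show that $\hat T$ is close to $T$. We then apply Lemma 1 to the coordinates of $\psi$.

**Concentration.** By (4), $Q(f>1/(2\Gamma))\ge\mu/2$. Together with $f\le1$ and (5), this gives
$$\mu/N\le Z\le\mu,\qquad p\le N/\mu.\tag{10}$$
By Jensen's inequality,
$$\mathbb E_P|X|^2\le4\log\mathbb E_Pe^{|X|^2/4}\le4\log(2^{d/2}N/\mu)\le12N.$$
By (2), the Hilbert–Schmidt norm of $T_x$ is at most $(\gamma+3)d+|x|$. Independence then gives $\mathbb E\|\hat T-T\|_{\rm HS}^2\le CN^2/n$. By Markov's inequality and (6), we have $\|\hat T-T\|\le\lambda$ with probability at least $1-CN^{-2}$. Assume this event.

**Part (a).** Lemma 1 and (7) give $T\theta=0$, so $\|\hat T\theta\|\le\lambda$. Put $w=A^{-1}\theta$. Then $\langle w,\psi\rangle=f$ and
$$\|w\|^2=\|\theta\|^2+\lambda^{-2}\|\hat T\theta\|^2\le2.$$

**Part (b).** Let $\mathcal H_0$ be a subspace of dimension at most $M$ that is within $N^{-27}$ of every $\Phi(x)$. Let $\Pi$ be the orthogonal projection onto $A\mathcal H_0$. Since $\|A\|\le1$, we have $\|\psi-\Pi\psi\|\le N^{-27}$.

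Choose an orthonormal basis $(e_i)$ of $A\mathcal H_0$. Put $\beta_i=Ae_i$, $g_i=f_{\beta_i}=\langle e_i,\psi\rangle$ and $W_i=f\nabla g_i-g_i\nabla f$. Then
$$\sum_ig_i^2=\|\Pi\psi\|^2,\qquad\sum_i|\nabla g_i|^2\le d.$$
The definition of $A$ gives $\|\hat TA\|\le\lambda$, and hence $\|TA\|\le2\lambda$. By (7),
$$\sum_i\mathcal S(g_i,W_i)=\sum_i\langle TAe_i,\ \theta\otimes\beta_i-\beta_i\otimes\theta\rangle\le4M\lambda=4N^{-70-36\gamma}.\tag{11}$$
If $\gamma=0$, Lemma 1 and (11) give the claim for all sufficiently small $t$.

If $\gamma>0$, take $t=N^{-36}$. On $L_t$ we have $f^{\gamma-1}\ge t^{\gamma-1}/2$. Lemma 1, (10) and (11) therefore give
$$\sum_i\int_{L_t}|W_i|^2\,dQ\le\frac8\gamma N^{-70}\,t\mu .$$
On $L_t$ we also have $g_i^2|\nabla f|^2\le2|W_i|^2+8t^2|\nabla g_i|^2$, and $Q(L_t)\le2\Gamma t\mu$ by (4). Summing over $i$,
$$\int_{L_t}\|\Pi\psi\|^2|\nabla f|^2\,dQ\le\Big(\frac{16}\gamma N^{-70}+16\,d\,\Gamma t^2\Big)t\mu\le N^{-69}\,t\mu .\qquad∎$$

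### B.3 Proof of Lemma 3

We define four bad events and bound each by $CN^{-4}\mu$. We then show that outside them every factor in (9) has the correct sign.

For $u$ on the circle $\mathbb R/2\pi\mathbb Z$, let
$$Y_u=Y\cos u+Y'\sin u,\qquad F(u)=f(Y_u),\qquad\Psi(u)=\psi(Y_u).$$
Each $Y_u$ has law $Q$. So for every nonnegative measurable $G$,
$$\mathbb E\int_0^{2\pi}G(Y_u)\,du=2\pi\int G\,dQ.\tag{12}$$

**Event $E_1$: the path is fast.** This is the event $|Y|^2+|Y'|^2>N^2$. Its probability is at most $2^de^{-N^2/4}\le N^{-4}e^{-N}\le N^{-4}\mu$. Outside $E_1$, the vector $Y_u$ and its first two derivatives in $u$ have norm at most $N$. By (2),
$$|F'|,\ \|\Psi'\|\le N,\qquad|F''|,\ \|\Psi''\|\le2N^2.\tag{13}$$
In particular, outside $E_1$,
$$|F'(u)|>N^{-5}\ \Longrightarrow\ F'\text{ keeps its sign and }|F'|\ge N^{-5}/2\text{ within distance }N^{-7}/4\text{ of }u.\tag{14}$$

**Event $E_2$: the path grazes the boundary.** This is the event that $E_1$ fails and some $u$ has $|F(u)|\le N^{-12}$ and $|F'(u)|\le N^{-5}$. By (13) and Taylor's theorem, $|F|\le3N^{-12}$ on an interval of length $2N^{-7}$. By (4) and (12), the expected length of $\{u:|F(u)|\le3N^{-12}\}$ is at most $6\pi N^{-11}\mu$. Thus $\Pr(E_2)\le3\pi N^{-4}\mu$.

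**Event $E_3$: a grid point is almost on the boundary.** This is the event that $|F(u_j)|\le N^{-19}$ for some $0\le j\le J$. By (4),
$$\Pr(E_3)\le(J+1)N^{-18}\mu\le2N^{-4}\mu.$$

**Event $E_4$: a crossing is missed.** This is the event that $E_1$ and $E_2$ fail and some zero $u^*$ of $F$ has $\|\Psi(u^*)\|>N^{-26}$.

On this event $|F'(u^*)|>N^{-5}$. Take $t$ and $\Pi$ from Lemma 2(b), and move from $u^*$ in the direction in which $F$ increases. By (14), $F$ reaches $2t$ within time $4tN^5\le4N^{-31}$. By (13), it spends time at least $t/N$ between $t$ and $2t$. During that time
$$|\nabla f(Y_u)|\ge\frac{|F'(u)|}N\ge\frac{N^{-6}}2,\qquad\|\Pi\Psi(u)\|\ge N^{-26}-4N^{-30}-N^{-27}\ge\frac{N^{-26}}2 .$$
So on $E_4$,
$$\int_0^{2\pi}\mathbf 1_{L_t}(Y_u)\,\|\Pi\Psi(u)\|^2\,|\nabla f(Y_u)|^2\,du\ge\frac{tN^{-65}}{16}.$$
By (12) and Lemma 2(b), this integral has expectation at most $2\pi N^{-69}t\mu$. Thus $\Pr(E_4)\le32\pi N^{-4}\mu$.

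**Every step has the correct sign.** Assume that none of the four events occurs. We show that for every $j$,
$$\operatorname{sign}\langle\Psi(u_j),\Psi(u_{j+1})\rangle=\operatorname{sign}\big(F(u_j)F(u_{j+1})\big)\ne0.\tag{15}$$
Let $h=\pi/(2J)$ be the step length.

Suppose first that $|F(u_j)|>2Nh$. By (13), $F(u_{j+1})$ has the same sign as $F(u_j)$. By Lemma 2(a) and (13),
$$\|\Psi(u_j)\|>Nh\ge\|\Psi(u_{j+1})-\Psi(u_j)\|.$$
So the inner product is positive and (15) holds.

Suppose instead that $|F(u_j)|\le2Nh=\pi N^{-13}$. Since $E_2$ fails, $|F'(u_j)|>N^{-5}$. By (14), $F$ has a zero $u^*$ within distance $2\pi N^{-8}$ of $u_j$. Since $E_2$ and $E_4$ fail,
$$|F'(u^*)|>N^{-5},\qquad\|\Psi(u^*)\|\le N^{-26}.$$
Put $V=\Psi'(u^*)$. Then $\langle w,V\rangle=F'(u^*)$, so $\|V\|>N^{-5}/2$.

Let $u\in\{u_j,u_{j+1}\}$. We have $|u-u^*|\le7N^{-8}$. Since $E_3$ fails, we also have $|u-u^*|\ge|F(u)|/N\ge N^{-20}$. Taylor's theorem gives
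$$\Psi(u)=(u-u^*)\big(V+r(u)\big),\qquad\|r(u)\|\le\frac{N^{-26}}{N^{-20}}+N^2\cdot7N^{-8}\le\frac{N^{-5}}8 .$$
Hence $\|r(u)\|\le\|V\|/4$, and $\langle V+r(u_j),V+r(u_{j+1})\rangle>0$. Moreover
$$F(u)=(u-u^*)\big(F'(u^*)+\langle w,r(u)\rangle\big),\qquad|\langle w,r(u)\rangle|\le N^{-5}/4 .$$
So both sides of (15) equal the sign of $(u_j-u^*)(u_{j+1}-u^*)$.

Finally, multiply (15) over $j$. Each interior value $F(u_j)$ appears twice, which leaves $\operatorname{sign}H(Y,Y')=\operatorname{sign}(f(Y)f(Y'))\ne0$. ∎

### B.4 Proof of Theorem 1

**Accuracy.** Condition on samples $X_1,\dots,X_n$ for which Lemma 2 holds. Let
$$E=\{y:H(y,Y')f(y)f(Y')\le0\}.$$
By Lemma 3, $\mathbb E_{Y'}Q(E)\le CN^{-4}\mu$. So $Q(E)\le N^{-2}\mu$ except with probability $CN^{-2}$. By (10) and independence, $\Pr(X_0\in E)\le CN^{-3}$.

Suppose $X_0\notin E$. Since $f(X_0)>0$, the sign of $H(X_0,Y')$ is that of $f(Y')$. For every $y\notin E$, the product $H(y,Y')H(X_0,Y')$ then has the sign of $f(y)$. Hence $\hat S\triangle S\subseteq E$, and
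$$Q(\hat S\triangle S)\le N^{-2}\mu\le\epsilon\mu,\qquad P(S\setminus\hat S)\le(N/\mu)\,Q(E)\le\epsilon.$$
The total failure probability is at most $CN^{-2}\le\epsilon$.

**Computation.** Write $\hat T=UR$. Here $R:\mathcal H\to\mathbb R^{n(d+1)}$ lists the values and first derivatives of $f_\beta$ at the samples, and $U$ has columns $U_a(X_l)/n$. With $G=\lambda^{-2}U^*U$, the Woodbury identity gives
$$\hat k(x,y)=k(x,y)-(R\Phi(x))^{\top}G\,(\mathrm{Id}+RR^*G)^{-1}R\Phi(y).$$
The entries of $G$, $RR^*$ and $R\Phi(x)$ are explicit sums of products of sample coordinates and derivatives of $k$, of order at most two in each argument. Training therefore reduces to forming and inverting a matrix of size $n(d+1)$. A membership test uses $O(J)$ evaluations of $\hat k$. ∎

### B.5 Proofs of Corollaries 1 and 2

For Corollary 1, take
$$\Phi=\frac{(1,\phi_1,\dots,\phi_I)}{B\sqrt{I+1}},\qquad\theta=\frac{(-\tau,c)}{2B}.$$
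Then (2) holds, $\|\theta\|\le1$, $M(\eta)\le I+1$, and $f_\theta=(f-\tau)/(2B^2\sqrt{I+1})$. Dividing a function by $a\ge1$ multiplies its margin constant by $a$. Proposition 1 therefore gives $\Gamma=48B^2\sqrt{I+1}\,\Lambda/\delta$ outside the exceptional set, and Theorem 1 applies.

For Corollary 2 we first make the features bounded. For $\rho\ge2$, choose a $C^2$ function $\kappa:\mathbb R\to[-2\rho,2\rho]$ that is the identity on $[-\rho,\rho]$ and has $|\kappa'|,|\kappa''|\le1$. Apply it to each coordinate. The monomials of degree at most $D$ in $\kappa(x)$ satisfy the hypotheses of Corollary 1 with $I,B\le(d\rho)^{O(D)}$.

Apply that corollary to $f\circ\kappa$, with parameters $\Lambda+1$, $\delta$ and $\epsilon/4$. It learns $S'=\{f\circ\kappa>\tau\}$ from $n\le(d\rho\Lambda/\delta\epsilon)^{O(D)}$ samples. We have
$$Q(S\triangle S')/Q(S)\le2d\,e^{\Lambda-\rho^2/2}.$$
Take $\rho=C_D\,d\Lambda/(\delta\epsilon)$ with $C_D$ large. The right side is then at most $\epsilon/(4n)$, and in particular $Q(S')\ge e^{-\Lambda-1}$.

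For any set $S''$ of positive measure,
$$\mathrm{TV}\big(Q(\cdot\mid S),Q(\cdot\mid S'')\big)=1-\frac{Q(S\cap S'')}{\max\{Q(S),Q(S'')\}}\le\frac{Q(S\triangle S'')}{Q(S)}.\tag{16}$$
So using samples from $S$ in place of $S'$ adds at most $\epsilon/4$ to the failure probability. The triangle inequality gives (1), and (16) with $S''=\hat S$ gives the last claim. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Proposition 2

We show that such a learner can tell which of two formulas is satisfiable when exactly one is.

Fix a piecewise polynomial $C^2$ function $\sigma:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For a CNF formula $\varphi$ in $m$ variables, with $m$ large, define
$$c_\varphi(x)=\prod_{\text{clauses}}\Big(1-\prod_{\text{literals }\pm x_j}\big(1-\sigma(\pm x_j)\big)\Big).$$
If $\varphi$ is unsatisfiable, then $c_\varphi\equiv0$. If $z\in\{\pm1\}^m$ satisfies $\varphi$, then $c_\varphi=1$ wherever $z_jx_j\ge1$ for all $j$.

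Given $\varphi_1,\varphi_2$, use the two features
$$\phi_i(x_0,x)=\tanh(x_0-m)+4\sigma(-x_0)\,c_{\varphi_i}(x),\qquad i=1,2.$$
They satisfy (2) after division by a polynomial in the input size. Suppose exactly one formula is satisfiable. Then $\tanh(x_0-m)$ is one of the features. Its positive set $S=\{x_0>m\}$ has $\log(1/\mu)=O(m^2)$ and $\mu\le e^{-m^2/2}$, and its margin constant is polynomial. We can sample $Q(\cdot\mid S)$ efficiently, to any required precision, without knowing which formula is satisfiable.

Suppose $\varphi_1$ is the satisfiable one, with assignment $z$, and the learner succeeds with $\hat f=\beta_1\phi_1+\beta_2\phi_2$. On $S$ we have $\hat f=(\beta_1+\beta_2)\tanh(x_0-m)$, so $\beta_1+\beta_2>0$. The set $\{x_0\le-1,\ z_jx_j\ge1\text{ for all }j\}$ is disjoint from $S$ and has measure at least $7^{-m-1}>\mu$. On it,
$$\hat f\ge4\beta_1-(\beta_1+\beta_2),$$
which is positive if $\beta_1\ge\beta_2$. Success therefore forces $\beta_1<\beta_2$. By symmetry, the smaller coefficient identifies the satisfiable formula. A majority vote over repetitions makes the error exponentially small.

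We finish with the self-reduction of Selman (1979). Given a formula, fix its next variable in both ways, run the procedure on the two resulting formulas with a time limit, and keep the one it selects. If both are satisfiable, either answer is acceptable. For a satisfiable input this ends at a satisfying assignment with high probability. We check the assignment, so SAT is in RP. ∎

### C.2 Proof of Proposition 3

The idea is to hide many decoy regions, each of which looks like a typical piece of the support.

**Construction.** There are $2^d=L^5$ orthants, indexed by $z\in\{\pm1\}^d$. On orthant $z$ let $b(x)=(1-|x-2z|^2)_+^3$, and call the ball $\{b>1/2\}$ its *core*. All cores have the same measure, which is $e^{-O(d\log d)}$. For $t$ below a small multiple of $1/d$, the shell $\{|b-1/2|\le t\}$ in one orthant has measure $O(dt)$ times that of a core.

Choose $r^*$ uniformly from $\{1,\dots,L\}$. Choose uniformly at random $L^4$ *decoy* orthants and $L^3$ other *ordinary* orthants. The rest are *blank*. Give every decoy the label $r^*$. Give the ordinary orthants independent uniform labels different from $r^*$.

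The first feature is the constant $1$. The other features vanish on blank orthants. On an orthant with label $r$ they are as follows, up to a constant rescaling that ensures (2) and $\|\theta\|\le1$.

(i) The features are $b\,(e_0+e_r)\in\mathbb R^{L+1}$. Give them coefficient vector $e_0-e_{r^*}$, and give the constant feature coefficient $-1/2$. Then $f=b-1/2$ on ordinary orthants and $f=-1/2$ elsewhere. So $S$ is the union of the ordinary cores, and $\Gamma=O(d)$.

(ii) The features are $b(b-\frac12)\,(1,\cos\frac{2\pi r}L,\sin\frac{2\pi r}L)$. Take
$$f=b\big(b-\tfrac12\big)\Big(1-\cos\frac{2\pi(r-r^*)}L\Big)-L^{-4}.$$
Then $f=-L^{-4}$ outside the ordinary orthants. On ordinary orthants the factor involving the cosine is at least $8/L^2$. So $S$ consists of the ordinary cores with a fraction $O(d/L^2)$ of their measure removed. For $t\le L^{-4}/2$, the set $\{|f|\le t\}$ has measure $O(dL^2t)\,\mu$. Thus $\Gamma=O(L^4)$.

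**Two experiments.** Consider an algorithm of cost $q\le L$. Train it, and then test membership at a fresh point. In experiment A, draw this point from $Q$ conditioned on the ordinary cores. In experiment B, draw it from $Q$ conditioned on the decoy cores.

The decoy cores are disjoint from $S$ and have total measure at least $L\mu$. The guarantee therefore implies acceptance with probability at least $0.81-o(1)$ in A, and at most $0.1+o(1)$ in B.

**The experiments look alike.** We may assume that the training samples come from $Q$ conditioned on the ordinary cores. In case (ii) this changes total variation by $O(qd/L^2)=o(1)$.

Reveal the type of an orthant only when it is first seen. The probability that two of the training and test points share an orthant is $O(q^2/L^3)$. Each query to a new orthant finds it non-blank with probability $O(1/L)$. So each experiment is within total variation $O(q/L)$ of an idealized one. In the idealized experiment, the training and test points lie in the cores of uniformly random, previously unseen orthants, and every other queried orthant is blank.

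The two idealized experiments differ only in their labels. In A, all labels are independent and uniform among those different from $r^*$. In B, the test label is $r^*$ instead. Since $r^*$ is uniform, both label sequences are within $O(q/L)$ of an independent uniform sequence.

The acceptance probabilities thus differ by $O(q/L)+o(1)$, and so $q=\Omega(L)$. ∎
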